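\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\title{A Sharp Phase Transition for Width--Depth Commutativity\\ in Trained Linear Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Hayou recently proved that the width and depth limits of a trained linear residual network commute in $\LL_2$ when gradients are clipped. Without clipping, they found that the second moment of the output diverges with depth at fixed width. We locate the boundary between these behaviors. After $k$ steps of plain gradient descent at width $n$, convergence in $\LL_p$ holds below a critical depth $L_*\sim\frac12(n\log n/(pk))^{1/k}$ and fails above it. We compute the lower-order terms of this threshold, the growth rate of the moments beyond it, and the large deviation rate of the initializations that explode. In particular, when depth is proportional to width, all moments converge after one step and even the first absolute moment diverges after two. We also determine how little clipping is needed. A radius of order $n$ restores commutativity for any fixed number of steps, and for one step the critical radius is an explicit multiple of $n\log^2n$.
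\end{abstract}

\section{Introduction}

Scaling limits describe a neural network of large width $n$ and depth $L$ by an object that depends on neither. Such a description is most useful when it is insensitive to the relative size of $n$ and $L$. For residual networks with branch multiplier $L^{-1/2}$, this commutativity is known at initialization \cite{HY,H23}, and Zhang and Hayou \cite{ZH} established it for linear networks after finitely many gradient steps.

Their result depends on the mode of convergence. With a fixed clipping radius, the output converges in $\LL_2$ as $\min\{n,L\}\to\infty$. With plain gradient descent (GD) it converges in probability, but its second moment after one step tends to infinity as $L\to\infty$ at fixed $n$. Some joint limits therefore fail in $\LL_2$, and \cite{ZH} does not identify which. How deep can a network of width $n$ be before its expected loss stops following the limit? Does the answer depend on the number of steps? How much clipping is needed to remove the restriction?

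We first show that there is a sharp critical depth, of order $(n\log n)^{1/k}$ after $k$ steps. A single explicit function of the width, depth, learning rate and data decides whether the $p$-th moment converges, and gives its growth rate when it does not. It follows that every polynomial scaling of depth with width loses $\LL_2$ convergence after finitely many steps. We then show that the responsible initializations have probability $\exp(-\Theta(n\log^2L))$, with an explicit rate that does not depend on $k$. Finally, we prove that the clipping radius may grow linearly with the width, and we find the exact critical radius for one step.

Our proof treats the trained output as a polynomial in a complex multiplier of the input weights. Its leading coefficient can be computed for every $k$. We prove an upper bound that matches this coefficient, and the maximum principle then shows that the bound is attained by the actual network.

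\paragraph{Related Work.}
The closest work is \cite{ZH}. To our knowledge, its Proposition~3.2 (one step, second moment, fixed width) is the only earlier result on moment divergence in this model. We use its convergence theorem to identify the limit, and we reuse two of its estimates where indicated. The scaling itself is studied in \cite{YYZH,BNLHP}. For the branch multiplier $L^{-1}$, joint limits during training are proved in \cite{CCM1,CCM2}; the second of these treats unclipped GD, with high-probability bounds. At initialization, moments and log-normal behavior of deep products are studied in \cite{HN,LNR}. Hayou \cite{H25} expands the output of a trained linear network of fixed depth as a polynomial in the learning rate, with a product of rank-one updates as its top term. Our leading coefficient has the same algebraic origin. Moment divergence caused by rare overshoots of an explicit scheme was discovered for the Euler--Maruyama method by Hutzenthaler, Jentzen and Kloeden \cite{HJK}. Here the width suppresses such overshoots while the depth amplifies them, and this competition produces the transition.

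\section{Setup and Notation}

\subsection{Model and parameterization}

We use the model of \cite{ZH}:
\[
Y_0=W_0x,\qquad Y_\ell=Y_{\ell-1}+L^{-1/2}W_\ell Y_{\ell-1}\quad(1\le\ell\le L),\qquad f_{n,L}(x)=n^{-1}\xi^\top Y_L .
\]
The entries of $W_0\in\R^{n\times d}$, $W_\ell\in\R^{n\times n}$ and $\xi\in\R^n$ start as independent centered Gaussians of variance $1/d$, $1/n$ and $1$. Only $W_1,\dots,W_L$ are trained.

The training set $(x_i,y_i)_{i\le N}$ is fixed, and its inputs are not all zero. Let $q>0$ be the largest eigenvalue of $K=(x_i^\top x_j/(Nd))_{i,j}$. For one input, $q=|x|^2/d$. We collect outputs and targets in the vectors $f=N^{-1/2}(f_{n,L}(x_i))_i$ and $y=N^{-1/2}(y_i)_i$, and we minimize $\frac12|f-y|^2$.

The symbol $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|X\|_p=(\E|X|^p)^{1/p}$. We fix an integer $k\ge1$, a real $p\ge1$ and a learning rate $\eta>0$, and we assume $n\ge3$ and $L\ge2$. Constants $c,C>0$ may depend on these fixed quantities and on the data, but not on $n$ or $L$.

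\subsection{Training dynamics}

Put $A_\ell=I+L^{-1/2}W_\ell$ and $S_{i,j}=A_j\cdots A_{i+1}$, with $S_{i,i}=I$. Set
\[
U=\frac{W_0[x_1,\dots,x_N]}{\sqrt{nN}},\qquad b_\ell=\frac{S_{\ell,L}^\top\xi}{\sqrt n},\qquad c_\ell=S_{0,\ell}\,U(f-y).
\]
Then $f=U^\top b_0$, and
\begin{equation}\label{eq:pair}
\langle b_\ell,c_\ell\rangle=\langle f,f-y\rangle\qquad\text{for every }\ell.
\end{equation}
The gradient of the loss in $W_\ell$ is $L^{-1/2}b_\ell c_{\ell-1}^\top$, so the full gradient has norm $G=(L^{-1}\sum_\ell|b_\ell|^2|c_{\ell-1}|^2)^{1/2}$. GD with clipping radius $\tau\in(0,\infty]$ reads
\begin{equation}\label{eq:gd}
A_\ell^{(j+1)}=A_\ell^{(j)}-\frac{\gamma^{(j)}}{L}\,b_\ell^{(j)}\bigl(c_{\ell-1}^{(j)}\bigr)^\top,\qquad \gamma^{(j)}=\eta\min\{1,\tau/G^{(j)}\}.
\end{equation}
We write $f_{n,L}^{(k),\tau}$ for the output vector after $k$ steps, and $f_{n,L}^{(k)}$ for plain GD, where $\tau=\infty$ and $\gamma^{(j)}=\eta$. Quantities without a step index refer to initialization.

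\subsection{Commutativity along a path}

A \emph{joint path} is a sequence of pairs $(n,L)$ with $\min\{n,L\}\to\infty$. All asymptotic statements are made along such a path. We use the following result \cite[Theorem~4.1 and Proposition~F.4]{ZH}: for fixed $k$ and fixed $\tau<\infty$, there is a deterministic vector $f_\infty^{(k),\tau}$ with
\begin{equation}\label{eq:ZH}
\bigl\|f_{n,L}^{(k),\tau}-f_\infty^{(k),\tau}\bigr\|_2\le C_\tau\bigl(n^{-1/2}+L^{-1/2}\bigr).
\end{equation}
This vector is the same for all large $\tau$. We call it $f_\infty^{(k)}$. It is the limit in probability of plain GD (see \cite[Appendix~D]{ZH} or Lemma~\ref{lem:local}).

\begin{definition}[Admissible paths]
A joint path is \emph{$\LL_p$-admissible at step $k$} if $\|f_{n,L}^{(k)}-f_\infty^{(k)}\|_p\to0$ along it.
\end{definition}

Commutativity in $\LL_p$ means that every joint path is admissible.

\section{The Critical Depth at \texorpdfstring{$k=1$}{k=1}}

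We begin with the case considered in \cite[Proposition~3.2]{ZH}: one step and the second moment.

\begin{proposition}[One plain GD step]\label{prop:one}
A joint path with $\limsup L/(n\log n)<1/4$ is $\LL_2$-admissible at step $1$. If $\liminf L/(n\log n)>1/4$, then $\E|f_{n,L}^{(1)}|^2\to\infty$.
\end{proposition}

This is a special case of Corollary~\ref{cor:depth}. The following heuristic explains the constant and is not used in the proofs. With probability about $e^{-na^2/2}$, each layer stretches one common direction by $1+a/L$, so that $|f|\approx e^a$. By \eqref{eq:pair}, the update of each layer then has an eigenvalue close to $-\eta e^{2a}/L$. When $e^{2a}\gg L$, every layer overshoots, and the new output has size about $(e^{2a}/L)^L$. The logarithm of the contribution to the second moment is thus about
\[
2L(2a-\log L)-na^2/2 .
\]
Its maximum over $a$ is $8L^2/n-2L\log L$, which changes sign at $4L=n\log L$.

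\section{The Phase Transition during Training}

For general $k$ and $p$, define
\[
D=\frac{(2L)^k}{2},\qquad \theta=\frac{p(2L)^k}{n},\qquad \Lambda_L(\vartheta)=\frac{\eta q}{L}\,\vartheta^2e^{\vartheta-1}\quad(\vartheta>0).
\]
The transition takes place where $\Lambda_L(\theta)$ crosses $1$.

\begin{theorem}[Sharp transition for plain gradient descent]\label{thm:main}
Consider any joint path.
\begin{enumerate}[label=(\alph*)]
\item If $\limsup\Lambda_L(\theta)<1$, then
\[
\bigl\|f_{n,L}^{(k)}-f_\infty^{(k)}\bigr\|_p=O\Bigl(\bigl(n^{-1/2}+L^{-1/2}\bigr)^{\min\{1,2/p\}}\Bigr).
\]
\item If $\Lambda_L(\theta)\to\Lambda\in(1,\infty]$, then
\[
\bigl\|f_{n,L}^{(k)}\bigr\|_p^{1/D}\longrightarrow\Lambda .
\]
In particular, $\|f_{n,L}^{(k)}\|_p\to\infty$ whenever $\liminf\Lambda_L(\theta)>1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Critical depth]\label{cor:depth}
Let
\[
\theta_n^*=\frac{\log n}{k}-\Bigl(2-\frac1k\Bigr)\log\frac{\log n}{k}+1-\log\bigl(2\eta q\,p^{1/k}\bigr).
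\]
A joint path is $\LL_p$-admissible at step $k$ if $\limsup(\theta-\theta_n^*)<0$, and $\|f_{n,L}^{(k)}\|_p\to\infty$ if $\liminf(\theta-\theta_n^*)>0$. The critical depth is therefore
\[
L_*=\frac12\Bigl(\frac{n\theta_n^*}{p}\Bigr)^{1/k}\sim\frac12\Bigl(\frac{n\log n}{pk}\Bigr)^{1/k}.
\]
\end{corollary}

\begin{remark}[Polynomial paths]
A path with $L\asymp n^\kappa$, $\kappa>0$, is $\LL_p$-admissible at step $k$ if and only if $k\kappa\le1$, whatever the values of $p$ and $\eta$. If $L\asymp n$, the expected loss converges after one step and diverges after two, however small the fixed learning rate is. A joint path is admissible at every step if and only if $L=n^{o(1)}$.
\end{remark}

The next result measures how rare the explosions are. It holds on both sides of the transition.

\begin{theorem}[Probability of an explosion]\label{thm:tail}
For every $u>0$ and along every joint path,
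\[
\frac{1}{n\log^2L}\,\log\PP\Bigl(\bigl|f_{n,L}^{(k)}\bigr|\ge L^{uD}\Bigr)\longrightarrow-\frac{(1+u)^2}{8}.
\]
\end{theorem}

On this scale, further steps make an explosion larger without making it more likely. These events are far too rare to appear among a few random seeds, so our results are consistent with the experiments in \cite{ZH}.

\subsection{Understanding the difficulty of a sharp threshold}

The divergence proof in \cite{ZH} prescribes the sign of all $n^2L$ residual weights, so that the terms of the trained product cannot cancel. This costs a factor $e^{-cn^2L}$ in probability. That is harmless at fixed width, but it is much smaller than the probabilities in Theorem~\ref{thm:tail}. We must exclude cancellation over $k$ steps without fixing signs.

The upper bound has its own difficulty. The output is a polynomial of degree about $2D$ in $W_0$, so the estimates may lose only a factor $1+o(1)$ per degree. Multiplying the operator norms of the layers is accurate enough for exploding initializations, but it loses $e^{c\sqrt L}$ on typical ones. We need different bounds in the two regimes.

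\subsection{Proof Overview}

Let $F(t)$ be the output vector after $k$ plain GD steps when $W_0$ is replaced by $tW_0$. Thus $F(1)=f_{n,L}^{(k)}$. The recursion \eqref{eq:gd} with $\gamma^{(j)}=\eta$ is polynomial, so it defines $F(t)$ for complex $t$; transposes are not conjugated.

\medskip\noindent\textbf{Upper bound.}
We reduce the $k$ steps to the size of the first update, whose moments we compute up to order $n\log L$.

\begin{proposition}[Upper bound in the unit disc]\label{prop:upper}
There is an event $\Omega_0$ with $\PP(\Omega_0^c)\le e^{-cn}$ on which $\sup_{|t|\le1}|F(t)|\le C$. If $\vartheta\ge\theta$ and $\Lambda_L(\vartheta)\to\Lambda\in(0,\infty)$, then eventually, and uniformly in $|t|\le1$,
\[
\E\bigl[|F(t)|^p\one_{\Omega_0^c}\bigr]\le e^{-cn}+\bigl(|t|^2\Lambda+o(1)\bigr)^{\vartheta n/2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:upper}. On $\Omega_0$, plain GD agrees with GD clipped at a fixed radius. Together with \eqref{eq:ZH}, this gives Theorem~\ref{thm:main}(a).

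\medskip\noindent\textbf{Lower bound.}
The highest power of $t$ comes from selecting the latest update in every layer. These updates have rank one, and their product collapses because of \eqref{eq:pair}.

\begin{proposition}[Leading coefficient]\label{prop:lead}
The degree of $F$ is at most $\nu=(L(2L-1)^k-1)/(L-1)$. Let $\hat f$ be the coefficient of $t^\nu$. If $\vartheta\le\theta$ and $\Lambda_L(\vartheta)\to\Lambda\in(0,\infty)$, then $\liminf\|\hat f\|_p^{1/D}\ge\Lambda$.
\end{proposition}

The two propositions show that $t^{-\nu}F(t)$ is, on the exponential scale, at least as large at $t=\infty$ as on the circle $|t|=\Lambda^{-1/2}$. By the maximum principle, it cannot be much smaller on a whole segment $[s,1]$. A real multiplier $t\le1$ only reduces the variance of $W_0$, so a change of measure returns us to $t=1$. Appendix~\ref{app:lower} carries this out and completes the proofs of this section.

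\section{The Critical Clipping Radius}

Clipping at a fixed radius removes all restrictions on the depth, by \eqref{eq:ZH}. We now let the radius grow with the width. Write $\log^{\circ k}$ and $\exp^{\circ k}$ for $k$-fold iterates. Let $w=0.2784\ldots$ solve $we^w=1/e$, and put
\[
\tau_n^*=\frac{n\log^2n}{8p\eta w}.
\]

\begin{theorem}[Commutativity with a growing radius]\label{thm:clip}
Let $\tau_n\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item There is $c_0>0$ such that, if $\tau_n\le c_0\,n(\log^{\circ k}n)^2$ for large $n$, then $\|f_{n,L}^{(k),\tau_n}-f_\infty^{(k)}\|_p\to0$ along every joint path. In particular, $\tau_n=O(n)$ suffices for all $k$ and $p$.
\item For $k=1$, the same conclusion holds whenever $\limsup\tau_n/\tau_n^*<1$.
\item If $\liminf\tau_n/\tau_n^*>1$, then $\|f_{n,L}^{(1),\tau_n}\|_p\to\infty$ along the path $L=\lceil\eta\tau_nw/(1+w)\rceil$.
\end{enumerate}
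\end{theorem}

The proof is in Appendix~\ref{app:clip}. The constant $w$ enters through the elementary identity
\begin{equation}\label{eq:w}
w=\max_{x>2}\frac{\log(x-1)}{x},\qquad\text{attained at }x_*=1+\frac1w .
\end{equation}
An update of norm $\eta\tau$ spread over $L$ layers can multiply the output by about $(\eta\tau/L-1)^L$, and \eqref{eq:w} selects the worst depth. By (a) and (c), the largest radius that gives commutativity at all steps up to a fixed horizon is $n^{1+o(1)}$.

\section{Conclusion}

For linear residual networks trained by $k$ steps of plain GD, $\LL_p$ convergence to the joint limit has a sharp threshold at depth $\frac12(n\log n/(pk))^{1/k}$ to leading order. Clipping at a radius proportional to the width removes the threshold. We have not settled the borderline case $\Lambda_L(\theta)\to1$. For horizons of two or more steps, we determine the critical clipping radius only up to a factor of at most $\log^2n$.

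\subsection*{AI use statement}
The results and the text of this paper were produced by an AI system.

\subsection*{Reproducibility statement}
The paper contains no experiments. Apart from \eqref{eq:ZH} and classical facts stated where they are used, everything is proved in the appendices. The divergence statements and Theorem~\ref{thm:tail} do not use \eqref{eq:ZH}.

\begin{thebibliography}{99}
\small
\bibitem{HY} S.~Hayou and G.~Yang. Width and depth limits commute in residual networks. arXiv:2302.00453, 2023.
\bibitem{H23} S.~Hayou. Commutative width and depth scaling in deep neural networks. arXiv:2310.01683, 2023.
\bibitem{ZH} R.~Zhang and S.~Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729, 2026.
\bibitem{YYZH} G.~Yang, D.~Yu, C.~Zhu and S.~Hayou. Tensor Programs VI: Feature learning in infinite-depth neural networks. arXiv:2310.02244, 2023.
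\bibitem{BNLHP} B.~Bordelon, L.~Noci, M.~B.~Li, B.~Hanin and C.~Pehlevan. Depthwise hyperparameter transfer in residual networks: Dynamics and scaling limit. arXiv:2309.16620, 2023.
\bibitem{CCM1} L.-P.~Chaintron, L.~Chizat and J.~Maass. ResNets of all shapes and sizes: Convergence of training dynamics in the large-scale limit. arXiv:2603.18168, 2026.
\bibitem{CCM2} L.-P.~Chaintron, L.~Chizat and J.~Maass. Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514, 2026.
\bibitem{HN} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376:287--322, 2020.
\bibitem{LNR} M.~B.~Li, M.~Nica and D.~M.~Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. arXiv:2106.04013, 2021.
\bibitem{H25} S.~Hayou. A proof of learning rate transfer under $\mu$P. arXiv:2511.01734, 2025.
\bibitem{HJK} M.~Hutzenthaler, A.~Jentzen and P.~E.~Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A} 467:1563--1576, 2011.
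\bibitem{V} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\bibitem{R} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\end{thebibliography}

\appendix

\section{Estimates at Initialization}\label{app:init}

We use two standard facts \cite{V}. First,
\begin{equation}\label{eq:gauss}
\PP(|W_\ell|>2+x)\le e^{-nx^2/2}\qquad(x>0,\ \ell\ge1).
\end{equation}
Second, the unit sphere of $\R^n$ has an $\eps$-net of size at most $(1+2/\eps)^n$. Hence a random matrix $T$ with $n$ columns satisfies
\begin{equation}\label{eq:net}
\|T\|_m\le(1-\eps)^{-1}(1+2/\eps)^{n/m}\sup_{|v|=1}\|Tv\|_m\qquad(0<\eps<1).
\end{equation}

Let $\beta=|b_L|$, and define
\[
\alpha=\max\{1,\max_\ell|A_\ell|\},\qquad M=\max\{\beta,|U|,\max_{i\le j}|S_{i,j}|\},\qquad R=\beta|U|\max_\ell|S_{\ell,L}|\,|S_{0,\ell-1}| .
\]
Note that $M\ge1$. We also put
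\[
\Pi=|b_0|/\beta,\qquad\zeta=U^\top b_0/|b_0|,\qquad\rho=\beta|\zeta|,\qquad\text{so that }|f|=\rho\,\Pi .
\]
Let $(B_s)$ be a standard Brownian motion in $\R^n$. By rotation invariance, $\beta$, $\Pi$ and $\zeta$ are independent, $\zeta\sim\mathcal N(0,K/n)$, and $\Pi=\prod_\ell|b_{\ell-1}|/|b_\ell|$ is a product of $L$ independent copies of $|e_1+B_{1/(nL)}|$.

\subsection{Bounds uniform in width and depth}

\begin{lemma}[Products of consecutive layers]\label{lem:short}
Let $0\le j-i\le hL$ and $m=\vartheta n\ge2$. For every unit vector $v$ and every $x>0$,
\begin{gather}
\|S_{i,j}v\|_m\le e^{h(1+\vartheta)/2},\label{eq:vec}\\
\PP\Bigl(\max_{i\le\ell\le j}|S_{i,\ell}-I|\ge x\Bigr)\le5^n\left(\frac{4(e^{h(1+\vartheta)}-1)}{x^2}\right)^{\vartheta n/2}.\label{eq:max}
\end{gather}
The second bound also holds for $\max_{i\le\ell\le j}|S_{\ell,j}-I|$.
\end{lemma}

\begin{proof}
We start from the computation in \cite[Lemma~B.1]{ZH}. By It\^o's formula and H\"older's inequality, $\phi(s)=\E|z+B_s|^m$ satisfies $\phi'\le\frac m2(m+n)\phi^{1-2/m}$. Thus
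\[
\|z+B_s\|_m^2\le|z|^2+(m+n)s .
\]
Given the earlier layers, $S_{i,\ell}v-S_{i,\ell-1}v$ has the law of $B_s$ with $s=|S_{i,\ell-1}v|^2/(nL)$. Put $\kappa=(1+\vartheta)/L$. Conditioning gives $\|S_{i,\ell}v\|_m^2\le(1+\kappa)^{\ell-i}$, which proves \eqref{eq:vec}. Conditioning and Minkowski's inequality in $\LL_{m/2}$ also give
\[
\|(S_{i,\ell}-I)v\|_m^2\le\|(S_{i,\ell-1}-I)v\|_m^2+\kappa(1+\kappa)^{\ell-1-i}.
\]
Therefore $\|(S_{i,j}-I)v\|_m^2\le e^{h(1+\vartheta)}-1$. Apply \eqref{eq:net} with $\eps=1/2$, and then Doob's inequality to the submartingale $|S_{i,\ell}-I|^m$. This proves \eqref{eq:max}. Reversing and transposing the layers preserves their joint law, which gives the last claim.
\end{proof}

\begin{lemma}[Tail of $M$]\label{lem:M}
There is a constant $a_0>0$ such that $\PP(M>e^a)\le e^{-cna^2}$ for all $a\ge a_0$ and all $n,L$.
\end{lemma}

\begin{proof}
Given $i<j$, choose $r$ with $2^r\le j-i<2^{r+1}$, and a multiple $\ell\in[i,j]$ of $2^r$. Then $S_{i,j}=S_{\ell,j}S_{i,\ell}$. Each factor has $\ell$ as an endpoint and contains at most $hL$ layers, where $h=2^{r+1}/L\le2$. For each $r$ there are at most $4/h$ possible values of $\ell$.

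For $a\ge7$, use \eqref{eq:max} with $\vartheta=a/h$ and $x=e^a$. Since $4e^{2-a}\le e^{-a/2}$, its right side is at most $5^ne^{-na^2/(4h)}$. The values of $1/h$ form a geometric progression in $[1/2,\infty)$, so
\[
\PP\Bigl(\max_{i\le j}|S_{i,j}|>(1+e^a)^2\Bigr)\le\sum_r\frac8h\,5^ne^{-na^2/(4h)}\le C\,5^ne^{-na^2/8}.
\]
Gaussian concentration gives $\PP(\max\{\beta,|U|\}>C+x)\le2e^{-cnx^2}$. The lemma follows.
\end{proof}

\subsection{Moments of order \texorpdfstring{$n\log L$}{n log L}}

Let $\mu(\vartheta)=\sqrt q\,\vartheta e^{(\vartheta-1)/2}$, so that $\Lambda_L(\vartheta)=\eta\mu(\vartheta)^2/L$. If $\Lambda_L(\vartheta)$ has a limit in $(0,\infty)$, then $\vartheta\sim\log L$.

\begin{lemma}[Sharp moments]\label{lem:mom}
Let $\vartheta\asymp\log L$ and $m=\vartheta n$. Then
\[
\|\rho\|_m\sim\|\beta U\|_m\sim\sqrt q\,\vartheta/e,\qquad\|f\|_m\sim\mu(\vartheta),\qquad\|R\|_m\le(1+o(1))\mu(\vartheta),\qquad\|\alpha\|_m\to1 .
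\]
\end{lemma}

\begin{proof}
With $\eps=1/\vartheta$, the prefactor in \eqref{eq:net} tends to $1$. By Stirling's formula, a standard Gaussian vector of fixed dimension has $\LL_m$ norm $(1+o(1))\sqrt{m/e}$. For a unit vector $v$, it follows that
\[
\|b_L^\top v\|_m\sim\sqrt{\vartheta/e},\qquad\|U^\top v\|_m=\|\zeta\|_m\sim\sqrt{q\vartheta/e}.
\]
For the second relation, bound $K$ above by $qI$ and below by its top spectral component. By \eqref{eq:net}, $\|\beta\|_m$ and $\|U\|_m$ have the same two asymptotics. Independence gives the first claim.

By \eqref{eq:net} and \eqref{eq:vec}, $\|S_{i,j}\|_m\le(1+o(1))e^{(j-i)(1+\vartheta)/(2L)}$ uniformly in $i\le j$. Taking the maximum of $L+1$ variables costs at most $(L+1)^{1/m}\to1$. Since the four factors in each term of $R$ are independent, the claims on $R$ and $\alpha$ follow.

It remains to prove $\|\Pi\|_m\sim e^{(1+\vartheta)/2}$. The upper bound is \eqref{eq:vec}. For the lower bound, put $s=1/(nL)$ and $z=(1+\vartheta/L)e_1$. The law of $z+B_s$ has relative entropy $n\vartheta^2/(2L)$ with respect to that of $e_1+B_s$. Jensen's inequality therefore gives
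\[
\log\E|e_1+B_s|^m\ge m\,\E\log|z+B_s|-\frac{n\vartheta^2}{2L}.
\]
Since $\Delta\log|x|=(n-2)|x|^{-2}$ and $n\ge3$, another use of Jensen's inequality gives
\[
\E\log|z+B_s|=\log|z|+\frac{n-2}{2}\int_0^s\E|z+B_r|^{-2}\,dr\ge\log|z|+\frac{(n-2)s}{2(|z|^2+ns)} .
\]
Multiplying the first inequality by $L/m$, we obtain
\[
\log\|\Pi\|_m\ge L\log\Bigl(1+\frac\vartheta L\Bigr)+\frac{n-2}{2n(|z|^2+1/L)}-\frac\vartheta2=\frac{1+\vartheta}{2}-o(1).\qedhere
\]
\end{proof}

\begin{lemma}[Amplifying initializations]\label{lem:event}
Fix $a>0$ and $\eps>0$, and let
\[
\mathcal E_{a,\eps}=\Bigl\{|f|\ge L^a,\quad\rho\ge1,\quad R\le(1+\eps)|f|,\quad\max_\ell|A_\ell-I|\le\eps\Bigr\}.
\]
Then $\log\PP(\mathcal E_{a,\eps})\ge-(a^2/2+o(1))\,n\log^2L$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mom}, for each fixed $b>0$,
\begin{equation}\label{eq:lmgf}
\log\E|f|^{bn\log L}=(b^2/2+o(1))\,n\log^2L .
\end{equation}
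Fix $a<a_1<a_2$. Let $m=a_1n\log L$ and $d\QQ=|f|^m\,d\PP/\E|f|^m$. Markov's inequality and \eqref{eq:lmgf}, with $b=a,a_1,a_2$, give
\begin{align*}
\log\QQ(|f|<L^a)&\le-\bigl((a_1-a)^2/2+o(1)\bigr)n\log^2L,\\
\log\QQ(|f|>L^{a_2})&\le-\bigl((a_2-a_1)^2/2+o(1)\bigr)n\log^2L .
\end{align*}
Independence of $\rho$ and $\Pi$ gives $\QQ(\rho<1)\le1/\E\rho^m\to0$. By Lemma~\ref{lem:mom},
\[
\QQ\bigl(R>(1+\eps)|f|\bigr)\le(1+\eps)^{-m}\,\frac{\E R^m}{\E|f|^m}\longrightarrow0 .
\]
Finally, \eqref{eq:gauss} gives $\PP(\max_\ell|A_\ell-I|>\eps)\le Le^{-\eps^2nL/8}$ for large $L$. By Cauchy--Schwarz and \eqref{eq:lmgf}, the $\QQ$-probability of this event also tends to zero.

Thus $\mathcal E_{a,\eps}\cap\{|f|\le L^{a_2}\}$ eventually has $\QQ$-probability at least $1/2$, and
\[
\PP(\mathcal E_{a,\eps})\ge\tfrac12L^{-a_2m}\,\E|f|^m=\exp\bigl((a_1^2/2-a_1a_2+o(1))\,n\log^2L\bigr).
\]
Let $a_1$ and $a_2$ decrease to $a$.
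\end{proof}

\section{Upper Bounds during Training}\label{app:upper}

\subsection{Pathwise estimates}

Suppose that, for all $j\ge0$, every product of $j$ consecutive matrices $T_\ell$ has norm at most $\Gamma\varrho^j$. If $|E_\ell|\le\delta$ for all $\ell$, then
\begin{equation}\label{eq:pert}
\bigl|(T_{i+j}+E_{i+j})\cdots(T_{i+1}+E_{i+1})\bigr|\le\Gamma(\varrho+\Gamma\delta)^j .
\end{equation}
Indeed, a term of the expansion with $r$ factors $E_\ell$ has norm at most $\Gamma^{r+1}\varrho^{j-r}\delta^r$.

The next lemma applies both to plain GD with a complex multiplier $|t|\le1$ and to clipped GD with $t=1$. For the trajectory in question, put
\[
\delta_j=\max_\ell|A_\ell^{(j)}-A_\ell|,\qquad H=2+(1+\eta)(1+|y|)(1+\beta|U|)^2,\qquad Z=H^{1/L}(\alpha+\delta_1).
\]

\begin{lemma}[Three growth bounds]\label{lem:path}
With $C_0=2(1+\eta)(1+|y|)$,
\begin{align}
\max\{|f^{(j)}|,G^{(j)}\}&\le\exp^{\circ j}(4C_0M^8)\qquad(j\ge0),\label{eq:tower}\\
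\log|f^{(k)}|&\le3C_0M^8(2L+1)^{k-1},\label{eq:middle}\\
|f^{(k)}|&\le Z^D.\label{eq:large}
\end{align}
\end{lemma}

\begin{proof}
Let $z_j=(1+M\delta_j)^L$ and $g_j=C_0M^8z_j^2\ge2$. By \eqref{eq:pert} with $\Gamma=M$ and $\varrho=1$,
\[
|f^{(j)}|\le M^3z_j,\qquad|b_\ell^{(j)}|\,|c_{\ell-1}^{(j)}|\le M^4z_j(M^3z_j+|y|).
\]
Hence $\max\{|f^{(j)}|,G^{(j)}\}\le g_j$ and $M\delta_{j+1}\le M\delta_j+g_j/L$. It follows that
\[
g_{j+1}\le g_j(1+g_j/L)^{2L}\le\min\{e^{3g_j},g_j^{2L+1}\}.
\]
The first bound gives $4g_{j+1}\le e^{4g_j}$, which proves \eqref{eq:tower}. Using the first bound for $j=0$ and the second afterwards proves \eqref{eq:middle}.

Now let $\alpha_j=\alpha+\delta_j\ge1$, which bounds every $|A_\ell^{(j)}|$. Then $|f^{(j)}|\le H\alpha_j^L$ and
\[
\alpha_{j+1}\le\alpha_j+\eta\beta|U|\alpha_j^{L-1}\bigl(\beta|U|\alpha_j^L+|y|\bigr)\le H\alpha_j^{2L-1}.
\]
Since $L+1\le2L-1$, we get $H\alpha_{j+1}^L\le(H\alpha_j^L)^{2L-1}$. Therefore $|f^{(k)}|\le Z^{L(2L-1)^{k-1}}\le Z^D$.
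\end{proof}

\begin{lemma}[Typical initializations]\label{lem:local}
Let $\Omega_0=\{M\le e^{a_0}\}$. There is a constant $\tau_0$ such that $f_\infty^{(k),\tau}=f_\infty^{(k),\tau_0}=:f_\infty^{(k)}$ for all finite $\tau\ge\tau_0$. Uniformly in $\tau\in[\tau_0,\infty]$,
\[
\bigl\|(f_{n,L}^{(k),\tau}-f_\infty^{(k)})\one_{\Omega_0}\bigr\|_p\le C\bigl(n^{-1/2}+L^{-1/2}\bigr)^{\min\{1,2/p\}} .
\]
In particular, $f_{n,L}^{(k),\tau_n}\to f_\infty^{(k)}$ in probability for any radii $\tau_n\in[\tau_0,\infty]$.
\end{lemma}

\begin{proof}
By \eqref{eq:tower}, on $\Omega_0$ all gradients and outputs up to step $k$ are bounded by a constant $\tau_0$. All radii $\tau\ge\tau_0$ thus give the same trajectory on $\Omega_0$, and $\PP(\Omega_0^c)\le e^{-cn}$ by Lemma~\ref{lem:M}. The claims follow from \eqref{eq:ZH}; for $p>2$ we also use the boundedness on $\Omega_0$.
\end{proof}

\subsection{The first update}

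\begin{lemma}[Moments of the first update]\label{lem:Z}
Let $\vartheta\asymp\log L$ and $s=\vartheta n/2$. For plain GD, uniformly in $|t|\le1$,
\[
\|H^{1/L}\alpha\|_{2s}\to1,\qquad\|H^{1/L}\delta_1\|_s\le(|t|^2+o(1))\,\Lambda_L(\vartheta).
\]
\end{lemma}

\begin{proof}
For $r\in\{s,2s\}$ put $r'=r(1+1/L)$. H\"older's inequality gives $\|H^{1/L}X\|_r\le\|H\|_{r'}^{1/L}\|X\|_{r'}$. By Lemma~\ref{lem:mom}, $\|H\|_{r'}^{1/L}\le(C\vartheta^2)^{1/L}\to1$. The first claim follows from the same lemma.

For the second, use $\delta_1\le\eta L^{-1}R(|t|^2|f|+|y|)$. With $\vartheta'=\vartheta(1+1/L)$, Cauchy--Schwarz gives
\[
\|\delta_1\|_{s'}\le\frac\eta L\,\|R\|_{\vartheta'n}\bigl(|t|^2\|f\|_{\vartheta'n}+|y|\bigr).
\]
Apply Lemma~\ref{lem:mom}, and note that $\mu(\vartheta')\sim\mu(\vartheta)\to\infty$ because $\vartheta'-\vartheta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
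Take $\Omega_0$ as in Lemma~\ref{lem:local}. The first assertion follows from Lemma~\ref{lem:M} and \eqref{eq:tower}. Recall that $\vartheta\sim\log L$. Let $\mathcal B=\{M>L^{1/16}\}$, so that $\PP(\mathcal B)\le e^{-cn\log^2L}$ for large $L$.

On $\mathcal B^c$, the bound \eqref{eq:middle} gives
\[
p\log|F(t)|\le CL^{k-1/2}\le C\vartheta nL^{-1/2}=o(n).
\]
Hence $\Omega_0^c\cap\mathcal B^c$ contributes at most $e^{o(n)}\PP(\Omega_0^c)\le e^{-cn}$.

On $\mathcal B$ we use \eqref{eq:large}. Let $s=\vartheta n/2\ge pD$. Since $Z\ge1$, the contribution of $\mathcal B$ is at most $\|Z\one_{\mathcal B}\|_s^s$. By Lemma~\ref{lem:Z},
\[
\|Z\one_{\mathcal B}\|_s\le\|H^{1/L}\alpha\|_{2s}\,\PP(\mathcal B)^{1/(2s)}+\|H^{1/L}\delta_1\|_s\le2L^{-c}+|t|^2\Lambda+o(1).\qedhere
\]
\end{proof}

\section{Lower Bounds and Proofs of the Main Results}\label{app:lower}

\subsection{The leading coefficient}

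Put $\nu'=(2L-1)^k$. Then $\nu'\le\nu$, and both equal $2D(1+O(1/L))$.

\begin{proof}[Proof of Proposition~\ref{prop:lead}]
Define $d_0=0$, $d_{j+1}=(2L-1)d_j+2$ and $\nu_j=Ld_j+1$. Then $\nu_0=1$, $\nu_{j+1}=(2L-1)\nu_j+2$ and $\nu_k=\nu$.

Suppose each $A_\ell^{(j)}$ has degree at most $d_j$ in $t$. Then $f^{(j)}$, $b_\ell^{(j)}$ and $c_\ell^{(j)}$ have degrees at most
\[
\nu_j,\qquad(L-\ell)d_j,\qquad\ell d_j+1+\nu_j .
\]
Let $\hat f_j$, $\hat b_\ell$ and $\hat c_\ell$ be their coefficients at these degrees. By \eqref{eq:gd}, $A_\ell^{(j+1)}$ has degree at most $d_{j+1}>d_j$, and its coefficient at that degree is $-(\eta/L)\hat b_\ell\hat c_{\ell-1}^\top$. This proves the degree bound by induction.

We have $\hat b_L=b_L$ and $\hat c_0=U\hat f_j$, and \eqref{eq:pair} gives $\hat c_\ell^\top\hat b_\ell=|\hat f_j|^2$. The product of the $L$ leading coefficients is therefore $(-\eta/L)^L|\hat f_j|^{2L-2}\,b_L(U\hat f_j)^\top$. Thus
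\begin{equation}\label{eq:rec}
\hat f_{j+1}=(-\eta/L)^L\,|\hat f_j|^{2L-2}\beta^2\,U^\top U\hat f_j,\qquad\hat f_0=f .
\end{equation}

Let $T=U^\top U$. By \eqref{eq:rec}, $\hat f_j$ is a multiple of $T^jf$. The ratios $|T^{j+1}f|/|T^jf|$ are nondecreasing in $j$, by Cauchy--Schwarz. Since $f$ is parallel to $\zeta$, the first ratio satisfies
\[
\frac{|Tf|}{|f|}\ge\frac{|Uf|^2}{|f|^2}\ge\frac{\langle b_0,Uf\rangle^2}{|b_0|^2|f|^2}=|\zeta|^2>0\quad\text{a.s.}
\]
Hence $|\hat f_{j+1}|\ge(\eta/L)^L\rho^2|\hat f_j|^{2L-1}$. Starting from $|\hat f_0|=\rho\Pi$, induction gives
\begin{equation}\label{eq:lead}
|\hat f|\ge(\eta/L)^{(\nu-1)/2}\,\rho^{\nu}\,\Pi^{\nu'} .
\end{equation}

Let $\vartheta'=\vartheta(1-1/(2L))^k$ and $m=\vartheta'n$. Then $\vartheta'-\vartheta\to0$ and $m\le p\nu'\le p\nu$. Eventually $\|\rho\|_m\ge1$. Independence of $\rho$ and $\Pi$ now gives
\[
\|\hat f\|_p\ge(\eta/L)^{(\nu-1)/2}\|\rho\|_m^\nu\|\Pi\|_m^{\nu'}\ge(\eta/L)^{(\nu-1)/2}\|f\|_m^{\nu'} .
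\]
By Lemma~\ref{lem:mom}, $\|f\|_m\sim\mu(\vartheta)\asymp\sqrt L$. Take $D$-th roots and use $L^{O(1/L)}\to1$.
\end{proof}

\subsection{From the leading coefficient to the network}

For $0<t\le1$, the law of $tW_0$ has density at most $t^{-nd}$ with respect to the law of $W_0$. Therefore
\begin{equation}\label{eq:com}
\E\,\phi(F(t))\le t^{-nd}\,\E\,\phi\bigl(f_{n,L}^{(k)}\bigr)\qquad\text{for measurable }\phi\ge0 .
\end{equation}

We also use P\'olya's inequality: if $P$ is a monic polynomial of degree $\nu$, then $\{t\in\R:|P(t)|\le\eps^\nu\}$ has measure at most $4\eps$ (see \cite[Chapter~5]{R}). Apply it to $P(t)=\hat f^\top F(t)/|\hat f|^2$ with $\eps=1/16$. For almost every initialization, it shows that $|F(t)|\ge16^{-\nu}|\hat f|$ on at least half of $[1/2,1]$. Fubini's theorem and \eqref{eq:com} give
\begin{equation}\label{eq:polya}
\PP\bigl(|f_{n,L}^{(k)}|\ge16^{-\nu}r\bigr)\ge2^{-nd-1}\,\PP(|\hat f|\ge r)\qquad(r>0).
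\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Choose $\Lambda$ with $\limsup\Lambda_L(\theta)<\Lambda<1$, and define $\vartheta$ by $\Lambda_L(\vartheta)=\Lambda$. Eventually $\vartheta\ge\theta$. Proposition~\ref{prop:upper} at $t=1$ shows that $\Omega_0^c$ contributes $O(e^{-cn})$ to the error. Lemma~\ref{lem:local} bounds the contribution of $\Omega_0$.

\smallskip
(b) Here $\theta\to\infty$, so $n=o(D)$. Suppose first that $\Lambda=\infty$. For any $\Lambda'\in(0,\infty)$, the solution of $\Lambda_L(\vartheta)=\Lambda'$ eventually satisfies $\vartheta\le\theta$. Proposition~\ref{prop:lead} then shows that $\|\hat f\|_p^{1/D}\to\infty$. Integrating \eqref{eq:polya} gives
\[
\|f_{n,L}^{(k)}\|_p\ge2^{-(nd+1)/p}\,16^{-\nu}\|\hat f\|_p ,
\]
and the claim follows.

Now let $1<\Lambda<\infty$. Proposition~\ref{prop:upper} with $\vartheta=\theta$ gives
\begin{equation}\label{eq:disc}
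\|F(t)\|_p^{1/D}\le\max\{1,|t|^2\Lambda\}+o(1)\qquad\text{uniformly in }|t|\le1 .
\end{equation}
At $t=1$ this is the required upper bound.

For the lower bound, put $r=\Lambda^{-1/2}$ and fix $s\in(r,1)$. Let $\mathcal D$ be the complement of $\{|t|\le r\}\cup[s,1]$ in the Riemann sphere. Let $\omega\in(0,1)$ be the harmonic measure of $[s,1]$ in $\mathcal D$, seen from $\infty$. It does not depend on $n$ or $L$.

Choose a linear functional $\varphi$ of norm one on the space $\LL_p$ of $\mathbb C^N$-valued random vectors, with $\varphi(\hat f)=\|\hat f\|_p$. Then $\varphi(F(t))$ is a deterministic polynomial of degree $\nu$, and
\[
\psi(t)=D^{-1}\log\bigl|t^{-\nu}\varphi(F(t))\bigr|
\]
is subharmonic on the sphere minus the origin. Proposition~\ref{prop:lead}, \eqref{eq:disc} and \eqref{eq:com} give, respectively,
\begin{gather*}
\psi(\infty)\ge\log\Lambda-o(1),\qquad\max_{|t|=r}\psi\le\log\Lambda+o(1),\\
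\max_{[s,1]}\psi\le D^{-1}\log\|f_{n,L}^{(k)}\|_p+2\log(1/s)+o(1).
\end{gather*}
The two-constants theorem \cite[Chapter~4]{R} states that
\[
\psi(\infty)\le(1-\omega)\max_{|t|=r}\psi+\omega\max_{[s,1]}\psi .
\]
Hence $\max_{[s,1]}\psi\ge\log\Lambda-o(1)$, and so $\liminf\|f_{n,L}^{(k)}\|_p^{1/D}\ge s^2\Lambda$. Let $s\uparrow1$. The last sentence of the theorem follows by passing to subsequences.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth} and Proposition~\ref{prop:one}]
Substituting $L=\frac12(n\theta/p)^{1/k}$ gives
\[
\log\Lambda_L(\theta)=\theta+\Bigl(2-\frac1k\Bigr)\log\theta-\frac{\log n}{k}-1+\log\bigl(2\eta q\,p^{1/k}\bigr).
\]
For fixed $n$, the right side has derivative at least $1$ in $\theta$. At $\theta=\theta_n^*$ it is $o(1)$. Theorem~\ref{thm:main} gives the corollary, and the case $k=1$, $p=2$ gives the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
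By \eqref{eq:large}, the probability in question is at most
\[
\PP(H^{1/L}\alpha\ge L^u/2)+\PP(H^{1/L}\delta_1\ge L^u/2).
\]
Apply Markov's inequality and Lemma~\ref{lem:Z}. With $\vartheta=b\log L$, the first term is at most $\exp(-(bu-o(1))n\log^2L)$, where $b$ is as large as we wish. With $\vartheta=\frac{1+u}{2}\log L$ we have $\Lambda_L(\vartheta)=L^{(u-1)/2+o(1)}$, so the second term is at most
\[
\bigl(L^{-(1+u)/2+o(1)}\bigr)^{\vartheta n/2}=\exp\Bigl(-\Bigl(\frac{(1+u)^2}{8}-o(1)\Bigr)n\log^2L\Bigr).
\]

For the lower bound, fix $a>(1+u)/2$. On $\mathcal E_{a,1}$, the bound \eqref{eq:lead} gives
\[
16^{-\nu}|\hat f|\ge16^{-\nu}(\eta/L)^{(\nu-1)/2}L^{a\nu'}=L^{(2a-1+o(1))D},
\]
which eventually exceeds $L^{uD}$. By \eqref{eq:polya} and Lemma~\ref{lem:event}, the probability is at least $\exp(-(a^2/2+o(1))n\log^2L)$. Let $a\downarrow(1+u)/2$.
\end{proof}

\section{Clipping at a Growing Radius}\label{app:clip}

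\subsection{Any fixed number of steps}

We first record that, for all $n$, $L$ and $\tau$,
\begin{equation}\label{eq:volterra}
\|f_{n,L}^{(k),\tau}\|_{2p}\le Ce^{C\tau}.
\end{equation}
The argument is that of \cite[Proposition~F.1]{ZH}; we repeat it to show the dependence on $\tau$. The trained layers are $A_\ell-V_\ell/L$, where $L^{-1}\sum_\ell|V_\ell|^2\le\sigma^2$ and $\sigma=k\eta\tau$. Expand their product. By Cauchy--Schwarz, the terms with $j$ factors $V_\ell$ have total norm at most
\[
\frac{\sigma^j}{\sqrt{j!}}\Bigl(L^{-j}\sum_{\ell_1<\dots<\ell_j}|S_{\ell_j,L}|^2|S_{\ell_{j-1},\ell_j-1}|^2\cdots|S_{0,\ell_1-1}|^2\Bigr)^{1/2}.
\]
The $j+1$ factors in each summand are independent. Each $S_{i,i'}$ has $\LL_{2p}$ norm at most a constant $C_1$, by \eqref{eq:net} and \eqref{eq:vec} with $m=2pn$. By Minkowski's inequality, the display has $\LL_{2p}$ norm at most $C_1(C_1\sigma)^j/j!$. Sum over $j$ and multiply by $\beta|U|$, which is independent of the display and has bounded moments. This proves \eqref{eq:volterra}. In particular, for any event $\mathcal A$,
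\begin{equation}\label{eq:bad}
\|f_{n,L}^{(k),\tau}\one_{\mathcal A}\|_p\le Ce^{C\tau}\,\PP(\mathcal A)^{1/(2p)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:clip}(a)]
Suppose first that $\tau_n\le n$. By \eqref{eq:bad} and Lemma~\ref{lem:M}, the event $\{M>e^a\}$ contributes $o(1)$ if the constant $a$ is large enough. On its complement the output is bounded, by \eqref{eq:tower}. The convergence in probability in Lemma~\ref{lem:local} therefore holds in $\LL_p$.

In general, take $a=\frac19\log^{\circ k}n$. On $\{M\le e^a\}$ we eventually have $4C_0M^8\le\log^{\circ(k-1)}n$, so \eqref{eq:tower} gives $G^{(j)}\le n$ for $j<k$. On this event, the radii $\tau_n$ and $\min\{\tau_n,n\}$ give the same output at step $k$. For either radius, the complement contributes at most $C\exp(C\tau_n-cna^2)$, which tends to zero if $c_0$ is small. The first case now applies.
\end{proof}

\subsection{One step below the critical radius}

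We need the best constant in the exponent of \eqref{eq:volterra}. We obtain it by freezing the rank-one update on short blocks of layers.

\begin{lemma}[Growth after one clipped step]\label{lem:freeze}
Let $\sigma\asymp n\log^2n$ and $\eta\tau\le\sigma$. For large $n$, outside an event of probability at most $e^{-n\log^3n}$, the product of the layers after one clipped step has norm at most $e^{(w+o(1))\sigma}$. This is uniform in $L$.
\end{lemma}

\begin{proof}
The trained layers are $A_\ell-V_\ell/L$, with $V_\ell=\gamma b_\ell c_{\ell-1}^\top$, $0\le\gamma\le\eta$ and $L^{-1}\sum_\ell|V_\ell|^2\le\sigma^2$.

\paragraph{Depth $L\le\sigma/10$.}
By \eqref{eq:gauss}, $\max_\ell|W_\ell|\le2\log^2n$ outside an event of probability $Le^{-n\log^4n/2}$. By the AM--GM inequality, the product then has norm at most
\[
e^{2\sqrt L\log^2n}(1+\sigma/L)^L\le e^{o(\sigma)}\,11^{\sigma/10}.
\]
This suffices, since $(\log11)/10<0.24<w$.

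\paragraph{Depth $L>\sigma/10$.}
Split the layers into at most $n$ consecutive blocks, each with at most $\lceil L/n\rceil\le2L/n$ layers. Put $\eps_n=n^{-1/4}$. Apply \eqref{eq:max} with $h=2/n$, $\vartheta=n^{1/4}$ and $x=\eps_n$. Outside an event of probability
\[
n\,5^n(Cn^{-1/4})^{n^{5/4}/2}\le e^{-n^{5/4}},
\]
every block $J=\{i+1,\dots,i+m_J\}$ satisfies $|P_\ell-I|\le\eps_n$ for all $\ell\in J$, where $P_\ell=S_{i,\ell}$.

Set $V_J=\gamma b_ic_i^\top$. For $\ell\in J$ we have $V_\ell=P_\ell^{-\top}V_JP_{\ell-1}^\top$. Hence $|V_\ell|=(1+O(\eps_n))|V_J|$, and
\begin{equation}\label{eq:conj}
P_\ell^{-1}(A_\ell-V_\ell/L)P_{\ell-1}=I-V_J/L+E_\ell,\qquad|E_\ell|\le C\eps_n|V_J|/L .
\end{equation}
By \eqref{eq:pair}, $V_J^2=\lambda V_J$, where $\lambda=\gamma\langle f,f-y\rangle$ is the same for all blocks. It satisfies
\[
-\eta|y|^2/4\le\lambda\le\min_J|V_J|\le(1+C\eps_n)\sigma .
\]
Let $\varrho=\max\{1,|1-\lambda/L|\}$. By \eqref{eq:w}, $L\log\varrho\le\max\{C,w\lambda\}\le(w+o(1))\sigma$.

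Put $v_J=m_J|V_J|/L$. The identity
\[
(I-V_J/L)^j=I-\frac{V_J}{L}\sum_{r<j}(1-\lambda/L)^r
\]
gives $|(I-V_J/L)^j|\le(1+v_J)\varrho^j$ for $j\le m_J$. By \eqref{eq:pert} and \eqref{eq:conj}, the trained product over $J$ has norm at most
\[
(1+\eps_n)(1+v_J)\,\varrho^{m_J}\exp\bigl(C\eps_n(v_J+v_J^2)\bigr).
\]
The bound on $\sum_\ell|V_\ell|^2$ gives $\sum_Jv_J\le C\sigma$ and $\sum_Jv_J^2\le C\sigma^2/n$. Multiply over the blocks and use concavity of the logarithm. The logarithm of the norm of the full product is at most
\[
L\log\varrho+n\eps_n+n\log(1+C\sigma/n)+C\eps_n(\sigma+\sigma^2/n)\le(w+o(1))\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}(b)]
Choose $\eps\in(0,1)$ such that eventually $\eta\tau_n\le\sigma:=(1-\eps)\eta\tau_n^*$. On $\{G\le n\}$ the step agrees with the step clipped at $\min\{\tau_n,n\}$, which is covered by part (a). It remains to bound the contribution of $\{G>n\}$.

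Let $\vartheta=\frac12\log n$ and $m=\vartheta n$. The upper bounds in the proof of Lemma~\ref{lem:mom} use only $\vartheta\to\infty$ until a maximum over $\ell$ is taken. So, uniformly in $L$ and $\ell$, both $f$ and $\beta|U||S_{\ell,L}||S_{0,\ell-1}|$ have $\LL_m$ norm at most $(1+o(1))\mu(\vartheta)$. Minkowski's inequality and Cauchy--Schwarz give $\|G\|_{m/2}\le2\mu(\vartheta)^2=n^{1/2+o(1)}$. By Markov's inequality,
\[
\PP(G>n)\le\exp\bigl(-(1/8-o(1))\,n\log^2n\bigr).
\]

Let $\mathcal A$ be the union of the exceptional event of Lemma~\ref{lem:freeze} and $\{\beta|U|>n\}$. The latter has probability at most $e^{-cn^2}$, so $\mathcal A$ contributes $o(1)$ by \eqref{eq:bad}. Finally, $pw\sigma=(1-\eps)n\log^2n/8$, and hence
\[
\E\bigl[|f_{n,L}^{(1),\tau_n}|^p\one_{\{G>n\}\setminus\mathcal A}\bigr]\le n^pe^{p(w+o(1))\sigma}\,\PP(G>n)\le e^{-(\eps/8-o(1))n\log^2n}\longrightarrow0 .\qedhere
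\]
\end{proof}

\subsection{One step above the critical radius}

\begin{proof}[Proof of Theorem~\ref{thm:clip}(c)]
Write $\tau=\tau_n$. Along the given path, $\eta\tau/L\to x_*$. Fix a small $\eps>0$ and work on $\mathcal E_{1/2+\eps,\eps}$, with $n$ large. Constants in this proof do not depend on $\eps$. A bar denotes normalization to a unit vector.

\paragraph{The trained layers.}
Put $s=\langle f,f-y\rangle$, so that $s\sim|f|^2\ge L^{1+2\eps}$. The definition of the event and \eqref{eq:pair} give
\begin{gather*}
|b_\ell||c_{\ell-1}|\le R\,|f-y|\le(1+2\eps)s,\\
s=\langle b_\ell,A_\ell c_{\ell-1}\rangle\le|b_\ell||c_{\ell-1}|\bigl(\langle\bar b_\ell,\bar c_{\ell-1}\rangle+\eps\bigr).
\end{gather*}
Thus $|b_\ell||c_{\ell-1}|=(1+O(\eps))s$ and $|\bar b_\ell-\bar c_{\ell-1}|\le C\sqrt\eps$ for all $\ell$. In particular, $G=(1+O(\eps))s>\tau$, so the step is clipped and
\[
A_\ell^{(1)}=A_\ell-\frac{\eta\tau}{L}\,\frac{b_\ell c_{\ell-1}^\top}{G}=I-x_*\bar b_\ell\bar b_\ell^\top+O(\sqrt\eps)
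\]
in operator norm. Also $|\bar b_{\ell+1}-\bar b_\ell|\le C\eps$, where we set $\bar b_{L+1}=\bar b_L$.

\paragraph{An invariant cone.}
Let $\mathcal C_\ell$ be the cone of vectors $z$ whose component orthogonal to $\bar b_\ell$ has norm at most $|\langle\bar b_\ell,z\rangle|$. Let $z\in\mathcal C_\ell$ and $z'=A_\ell^{(1)}z$. Since $x_*-1=1/w$,
\[
|\langle\bar b_{\ell+1},z'\rangle|\ge(1/w-C\sqrt\eps)\,|\langle\bar b_\ell,z\rangle| .
\]
The component of $z'$ orthogonal to $\bar b_{\ell+1}$ has norm at most $(1+C\sqrt\eps)|\langle\bar b_\ell,z\rangle|$. As $1/w>3$, it follows that $z'\in\mathcal C_{\ell+1}$.

We have $c_0\in\mathcal C_1$. Iterating through the layers gives
\[
\bigl|\langle f_{n,L}^{(1),\tau},f-y\rangle\bigr|=\bigl|\langle b_L,A_L^{(1)}\cdots A_1^{(1)}c_0\rangle\bigr|\ge\tfrac12\beta|c_0|\,(1/w-C\sqrt\eps)^L .
\]
Here $\beta\ge(1+\eps)^{-L}|b_0|$ and $|b_0||c_0|\ge s\ge2|f-y|$. Since $L\log(1/w)=L(1+w)\ge w\eta\tau$, we conclude that
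\[
|f_{n,L}^{(1),\tau}|\ge\exp\bigl((1-C\sqrt\eps)\,w\eta\tau\bigr)\qquad\text{on }\mathcal E_{1/2+\eps,\eps}.
\]

\paragraph{The moment.}
By Lemma~\ref{lem:event} and $\log L\sim\log\tau$, for large $n$,
\[
\log\E|f_{n,L}^{(1),\tau}|^p\ge(1-C\sqrt\eps)\,pw\eta\tau-(1/8+C\eps)\,n\log^2\tau .
\]
The function $\tau/\log^2\tau$ is eventually increasing, and $\log\tau_n^*\sim\log n$. The hypothesis therefore gives $\liminf8pw\eta\tau_n/(n\log^2\tau_n)>1$. For small $\eps$, the right side tends to infinity.
\end{proof}

\end{document}
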